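\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bw}{\mathbf{w}}

\title{The H\"older threshold for the Bahadur--Kiefer representation\\ of ARCH and GARCH sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary GARCH sequences whose innovations have a moment of some positive order and a $\theta$-H\"older distribution function. Quantiles are taken in compact ranges which avoid the origin and on which the marginal density is positive. For ARCH$(q)$ with positive coefficients, the Bahadur--Kiefer representation has Kiefer's rate for all such innovations if and only if $\theta>3/(q+2)$. If the model has both an ARCH term and a lagged volatility term, every $\theta>0$ suffices. In that case the marginal law is $C^\infty$ off the origin, even for singular innovations.
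\end{abstract}
\noindent{\bf Keywords:} sample quantiles, GARCH sequences, Bahadur--Kiefer representation, singular innovations, Fourier decay\\
{\bf Running title:} H\"older threshold for GARCH quantiles

\section{Introduction}
The ARCH and GARCH models of Engle \cite{Engle} and Bollerslev \cite{Boll} describe a series of returns by
\begin{equation}\label{garch}
X_k=\sigma_k\eps_k,\qquad
\sigma_k^2=\delta+\sum_{i=1}^p\beta_i\sigma_{k-i}^2+\sum_{j=1}^q\alpha_jX_{k-j}^2 .
\end{equation}
Here $\delta>0$, the coefficients are nonnegative, and the $\eps_k$ are i.i.d.\ with distribution function $H$. We always assume that some $\alpha_j$ is positive. The ARCH$(q)$ model is the case in which all $\beta_i$ vanish. For the existence of a stationary solution see \cite{BP}.

Our purpose is to find out how rough $H$ may be before the sample quantiles of (\ref{garch}) lose their classical expansion. Let $F$ be the stationary distribution function, $Q$ its quantile function, and $f=F'$ where it exists. Let $F_n$ and $Q_n$ be the empirical distribution and quantile functions of $X_1,\dots,X_n$, and put
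$$
R_n(y)=f(Q(y))\bigl(Q(y)-Q_n(y)\bigr)-\bigl(F_n(Q(y))-y\bigr).
$$
Thus $n^{1/2}R_n$ is the Bahadur--Kiefer process. Two sequences will recur:
$$
b_n=n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4},\qquad \lambda_n=n^{-1/2}(\log\log n)^{1/2}.
$$

For independent observations with a smooth law, the remainder was first estimated by Bahadur \cite{Bah}. Kiefer \cite{Kiefer} showed that $b_n$ is the exact almost sure order of its supremum. Dependent observations are treated by Babu and Singh \cite{BS}, Wu \cite{Wu} and Wendler \cite{Wendler}, among others, and augmented GARCH sequences by Br\"autigam and Kratz \cite{BK}. In such results the smoothness of $F$, or of a conditional law, is a hypothesis.

For the model (\ref{garch}), Kulik \cite{Kulik} gives the rate $b_n$ when $\E\eps^4<\infty$ and $H$ has a density $h$ with $\sup|h'|<\infty$ and $\inf h>0$. The last condition cannot hold on all of $\R$, so we take the version on compact intervals \cite[Remark 2.2]{Kulik} as our point of comparison. There $F(x)=\E H(x/\sigma)$ inherits its two derivatives from $H$. On the other hand, the strong approximations of the empirical process by Berkes and Horv\'ath \cite{BH} and H\"ormann \cite{Hor} need only H\"older continuity of $H$, of any order $\theta$.

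We show that the requirement for the quantile process depends on the number $r$ of past returns which enter the volatility:
$$
r=\#\{j:\alpha_j>0\}\ \text{ if all }\beta_i=0,\qquad r=\infty\ \text{ otherwise}.
$$
Away from the origin, $F$ has every order of smoothness below $\theta(1+r/2)$, and this exponent is sharp. The obstruction for finite $r$ is easy to see. If $r$ particular innovations are of order $\sqrt x$, which may have probability $x^{r\theta/2}$, then $\sigma^2$ is within $O(x)$ of its minimum. The main work is to prove that nothing else lowers the exponent. Kiefer's rate calls for $3/2$ derivatives, so the threshold is $\theta(r+2)=3$. For ARCH$(q)$ with positive coefficients we also construct a counterexample at the threshold itself, where a logarithmic factor is lost.

Earlier work on the regularity of related laws includes conditions for absolute continuity of perpetuities \cite{Swi}, smooth densities for fixed point equations with several independent terms \cite{Leckey}, and estimates of ARCH densities when the innovation density is bounded \cite{Truquet}. To our knowledge, neither the exponent $\theta(1+r/2)$ nor the threshold has appeared before.

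Our analytic input is Bourgain's theorem on multiplicative convolutions \cite{Bourgain}, in the form given by Orponen, de Saxc\'e and Shmerkin \cite{OSS}. Its use for dynamically defined measures goes back to Bourgain and Dyatlov \cite{BD}. It gives Fourier decay with a small exponent, while we need arbitrarily large ones. We therefore linearize the phase, as in Kaufman's method \cite{Kaufman}, in many blocks of innovations at once, and show that the gains from different blocks multiply. The empirical process is handled by the truncation and blocking scheme of \cite{BH,Kulik}.

The letters $C$ and $c$ stand for positive constants whose values may change. We write $|I|$ for the length of an interval and identify a distribution function with its law. For noninteger $s$, $C^s$ is the usual H\"older class.

\section{Statement of results}
For $\theta\in(0,1]$ we use the following conditions.
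\begin{itemize}
\item[(M)] Equation (\ref{garch}) has a strictly stationary solution, and $\E|\eps|^\nu<\infty$ for some $\nu>0$.
\item[(H$_\theta$)] $|H(x)-H(x')|\le C|x-x'|^\theta$ for all $x,x'$.
\end{itemize}
Call $[y_1,y_2]\subset(0,1)$ \emph{admissible} if $[Q(y_1),Q(y_2)]$ lies in an open interval, not containing $0$, on which $F$ has a continuous positive derivative. If $F$ is continuous and is $C^1$ off the origin, admissible intervals cover almost all of $(0,1)$. Put
$$
s^*=\theta(1+r/2).
$$
Our main result is the following.

\begin{thm}\label{main}
Fix $\theta\in(0,1]$ and the coefficients in (\ref{garch}).
\begin{itemize}
\item[(i)] Let $\theta(r+2)>3$, which is automatic if some $\beta_i>0$. Under {\rm(M)} and {\rm(H$_\theta$)}, $F$ is $C^1$ off the origin, and on every admissible interval
\begin{equation}\label{rate}
\sup_{y_1\le y\le y_2}|R_n(y)|=O_{a.s.}(b_n).
\end{equation}
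\item[(ii)] Let $\theta(r+2)<3$, or let $\theta(r+2)=3$ and $r=q$. Then there are a compactly supported $H$ satisfying {\rm(M)} and {\rm(H$_\theta$)}, and a point $y_0$ inside an admissible interval, such that
$$
\limsup_{n\to\infty}|R_n(y_0)|/b_n=\infty\quad\text{almost surely.}
$$
\end{itemize}
In particular, for ARCH$(q)$ with $\alpha_1,\dots,\alpha_q>0$, conditions {\rm(M)} and {\rm(H$_\theta$)} imply (\ref{rate}) on all admissible intervals if and only if $\theta>3/(q+2)$.
\end{thm}

Part (i) rests on the next theorem.

\begin{thm}\label{smooth}
Under {\rm(M)} and {\rm(H$_\theta$)}, $F$ is $C^s$ on compact subintervals of $\R\setminus\{0\}$ for every $s<s^*$. Thus $F\in C^\infty(\R\setminus\{0\})$ if some $\beta_i>0$. For every $\theta$ and every choice of coefficients with $r<\infty$, there is an $H$ satisfying both conditions for which the conclusion fails for all $s>s^*$.
\end{thm}

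Below the threshold, as long as a continuous density is guaranteed, we find the exponent which replaces Kiefer's.

\begin{thm}\label{slow}
Let $1<s^*\le3/2$. Under {\rm(M)} and {\rm(H$_\theta$)}, $\sup|R_n|=O_{a.s.}(\lambda_n^s)$ on admissible intervals for every $s<s^*$. If $1<s^*<3/2$, there are an $H$ satisfying both conditions and a point $y_0$ inside an admissible interval such that
$$
0<\limsup_{n\to\infty}|R_n(y_0)|/\lambda_n^{s^*}<\infty\quad\text{almost surely.}
$$
\end{thm}

\begin{remark}
Under (M), a bounded innovation density suffices for (\ref{rate}) whenever $r\ge2$. For GARCH$(1,1)$ with $\beta_1>0$, even a Cantor distribution does. For ARCH$(1)$, the counterexample with $\theta=1$ has a continuous, compactly supported density.
\end{remark}

\begin{remark}
Condition (H$_\theta$) cannot simply be dropped when $r=\infty$. If $p=q=1$ and $\beta_1+\alpha_1\eps^2\in\{1/4,1/3\}$, then $\sigma^2$ lies in a self-similar null set and $F$ is singular. Nor is there any smoothing at the origin: the law $H_0$ of Section \ref{sec-ex} gives $F(x)-F(0)\asymp x^\theta$ as $x\downarrow0$. We do not treat the tails $y\to0,1$, or the equality case $\theta(r+2)=3$ with $r<q$.
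\end{remark}

\section{Proofs of the theorems}
\subsection{Matrix representation}
Let $d$ be the largest lag with $\alpha_d+\beta_d>0$, and regard $\alpha,\beta$ as vectors in $\R^d$. With $e_i$ the coordinate vectors, put
$$
M(x)=(\beta+x\alpha)e_1^T+\sum_{i<d}e_ie_{i+1}^T,\qquad g_x(v)=\delta e_1+M(x)v .
$$
Then $\det M(x)=\pm\kappa(x)$, where $\kappa(x)=\beta_d+\alpha_dx$. Define $V_k\in\R^d$ by $V_k(1)=\sigma_k^2$ and
$V_k(i)=\sum_{l=i}^d(\beta_l\sigma^2_{k+i-1-l}+\alpha_lX^2_{k+i-1-l})$ for $i\ge2$. Equation (\ref{garch}) becomes $V_k=g_{\eps_{k-1}^2}(V_{k-1})$. Write
$$
\xi_j=\eps_{-j}^2,\qquad \Pi_j=M(\xi_1)\cdots M(\xi_j),\qquad \vt=\theta/2 .
$$
By (H$_\theta$), $P(\xi_j\in I)\le C|I|^\vt$ for all intervals $I$.

We have $V_0\ge\delta\sum_{j\ge0}\Pi_je_1$ coordinatewise, and $M(x)e_i=e_{i-1}$ for $i\ge2$. Hence $\Pi_j\to0$ a.s. For i.i.d.\ matrices with $\E\log^+\|M\|<\infty$ this forces a negative top Lyapunov exponent \cite[Lemma 3.4]{BP}. So $\E\|\Pi_j\|^{\nu_1}<1$ for some $j$ and some small $\nu_1\in(0,1)$, and submultiplicativity gives $\E\|\Pi_j\|^{\nu_1}\le Ce^{-cj}$ for all $j$. It follows that $V_0=\delta\sum_{j\ge0}\Pi_je_1$.

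Let $U_j=\Pi_j^Te_1$ and $w_j=U_j(1)$, with $w_j=0$ for $j<0$. Then $w_0=1$, and
\begin{equation}\label{weights}
w_j=\sum_{i=1}^d(\beta_i+\alpha_i\xi_j)w_{j-i}\quad(j\ge1),\qquad
\langle U_j,V_{-j}\rangle=\delta\sum_{i\ge j}w_i,\qquad \sigma_0^2=\delta\sum_{i\ge0}w_i ,
\end{equation}
\begin{equation}\label{tail}
\E\Bigl(\sum_{j\ge n}w_j\Bigr)^{\nu_1}\le Ce^{-cn}.
\end{equation}

If the lags $i$ with $\alpha_i+\beta_i>0$ have a common divisor $l>1$, then $\{X_{lk}\}$ is a GARCH sequence with the same $F$ and $r$. Sections \ref{sec-F} and \ref{sec-S} concern only the marginal law, so there we assume that the greatest common divisor is $1$. Then all large powers of $M(1)$ have positive entries. Note also that $M(x)\ge\min(x,1)M(1)$ entrywise for $x\ge0$.

\subsection{Fourier bound}\label{sec-F}
The following estimate is the core of the paper.

\begin{prop}\label{fourier}
For every $N$ there are $\eta_0>0$, $t_0$, and $\ell\ge d$ with $M(1)^\ell$ entrywise positive, such that the following holds. Let $t\ge t_0$ and $\Lambda=t^{\eta_0}$. Let $Z_1,\dots,Z_\ell$ be independent, with values in $[1/\Lambda,\Lambda]$ and with $P(Z_j\in I)\le\Lambda|I|^\vt$ for all intervals $I$. Let $u,v\in[0,\infty)^d$ satisfy $|u|=1$ and $|v|\le\Lambda$, and put
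$$
\Phi(x)=\langle u,\,g_{x_\ell}\circ\dots\circ g_{x_1}(v)\rangle .
$$
Then $|\E e^{\ii t\Phi(Z)}|\le t^{-N}$.
\end{prop}

\subsubsection{Regular laws}
Call a law $\mu$ \emph{$\rho$-regular} if it is carried by an interval of length $\rho$ and $\mu(I)\le3(|I|/\rho)^{\vt/2}$ for all intervals $I$. The next lemma is a form of the familiar rescaling at an interval of maximal density.

\begin{lem}\label{pieces}
Let $\mu$ be a law on a dyadic interval of length at most $1$, with $\mu(I)\le A|I|^\vt$, and let $0<\rho\le1/(2A)$. There are finitely many disjoint sets, of total mass at least $1-\rho$, such that $\mu$ conditioned on each of them is $\rho'$-regular on a dyadic interval of some length $\rho'\in[\rho^{6/\vt},\rho]$.
\end{lem}
\begin{proof}
Let $\mu'$ be the restriction of $\mu$ to the part not yet selected, and suppose that its mass exceeds $\rho$. Among dyadic intervals of length at most $\rho$, choose $J$ maximizing $\mu'(J)/|J|^{\vt/2}$. The maximum is at least $\rho^2/2$, so $A|J|^{\vt/2}\ge\rho^2/2$ and $|J|\ge\rho^{6/\vt}$. Every interval $I\subset J$ is covered by two dyadic subintervals of $J$ of length at most $2|I|$. Hence $\mu'$ conditioned on $J$ is $|J|$-regular. Select the remaining part of $J$ and repeat. Each step removes mass at least $\rho^5/2$.
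\end{proof}

We use \cite[Theorem 1.5]{OSS}, with all energy exponents equal to $\vt/4$, in this form. There are $k\ge2$, $\tau\in(0,\vt/2)$ and $C$, depending only on $\vt$, such that
\begin{equation}\label{bourgain}
|\E e^{\ii Rh_1\cdots h_k}|\le C|R|^{-\tau}\qquad(R\ne0)
\end{equation}
whenever $h_1,\dots,h_k$ are independent, take values in $[-1,1]$, and satisfy $P(h_i\in I)\le3|I|^{\vt/2}$.

We also need the usual differencing inequality. Let $Y_0,\dots,Y_n$ be independent random vectors, and let $Y_i^0,Y_i^1$ be independent copies of $Y_i$. For real $\phi$, repeated use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{box}
|\E e^{\ii\phi(Y_0,\dots,Y_n)}|^{2^n}\le
\E\exp\Bigl(\ii\sum_{\bw\in\{0,1\}^n}(-1)^{|\bw|}\phi(Y_0,Y_1^{\bw_1},\dots,Y_n^{\bw_n})\Bigr).
\end{equation}

\begin{lem}\label{oneblock}
Let $K\ge k$, and let $Y_1,\dots,Y_K$ be independent, with $Y_i$ being $\rho_i$-regular. Let $\phi$ be real and smooth on the product of the corresponding intervals. Suppose that $D=\partial_1\cdots\partial_K\phi$ satisfies $|D|\ge A$ and $|\nabla D|\le A'$ there. Then, with $C=C(K,\vt)$,
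$$
|\E e^{\ii\phi(Y)}|^{2^K}\le C(A\rho_1\cdots\rho_K)^{-\tau}+CA'\rho_1\cdots\rho_K\max_{i\le k}\rho_i .
$$
\end{lem}
\begin{proof}
Apply (\ref{box}). The new phase is the oriented integral of $D$ over the box with corners $Y^0,Y^1$. Freeze the first $k$ arguments of $D$ at the left endpoints of their intervals. The resulting error is bounded by the second term. With $h_i=(Y_i^0-Y_i^1)/\rho_i$, the phase becomes $Rh_1\cdots h_k$, where $R$ is independent of $h_1,\dots,h_k$. Since $D$ has constant sign, $|R|\ge A\rho_1\cdots\rho_K\prod_{i>k}|h_i|$. Now use (\ref{bourgain}) and $\E|h_i|^{-\tau}\le C$.
\end{proof}

\subsubsection{Nondegeneracy}
For $z=(v_0,u_0)\in\R^{2d}$ and $x\in(0,\infty)^B$, define
\begin{equation}\label{forward}
v_j=g_{x_j}(v_{j-1}),\qquad u_j=(M(x_j)^T)^{-1}u_{j-1},\qquad
\Gamma(z;x)=\langle\alpha,u_B\rangle\,v_{B-1}(1).
\end{equation}
Write $\partial_S=\prod_{i\in S}\partial/\partial x_i$. The next lemma uses $\delta>0$ in an essential way.

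\begin{lem}\label{nondeg}
Given $K$, the following holds for all large $B$. If $v_0\ge0$ and $\Gamma(z;\cdot)\not\equiv0$, then $\partial_S\Gamma(z;\cdot)\not\equiv0$ for some $S\subset\{1,\dots,B-1\}$ with $|S|=K-1$.
\end{lem}
\begin{proof}
Fix $x_B$ so that $\Gamma$ is not identically zero in $x_1,\dots,x_{B-1}$. Put $Y_i=v_{i-1}(1)$. Both $Y_B$ and $\langle\alpha,u_B\rangle\prod_{i<B}\kappa(x_i)$ are affine in each variable. For real $a$, let $\gamma_n(a)=e_1^TM(a)^{n-1}\alpha$. At the point $(a,\dots,a)$ we have, for $i_1<\dots<i_n<B$,
\begin{equation}\label{chain}
\partial_{i_1}\cdots\partial_{i_n}Y_B=\gamma_{B-i_n}(a)\gamma_{i_n-i_{n-1}}(a)\cdots\gamma_{i_2-i_1}(a)\,Y_{i_1}.
\end{equation}
For $a=0$ we have $\gamma_n(0)\ge\alpha_n$ and $Y_i\ge\delta$ for $i\ge2$. Hence $\deg Y_B\ge\lfloor(B-2)/d\rfloor$.

If $\alpha_d=0$, then $\Gamma$ is a polynomial of degree at most $2$ in each variable, and its total degree is at least $\deg Y_B$. For large $B$ one of its monomials involves at least $K-1$ variables, which proves the claim.

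If $\alpha_d>0$, take $a=-\beta_d/\alpha_d$. Then $\Gamma$ is a Laurent polynomial in the variables $x_i-a$, with exponents in $\{-1,0,1\}$. Call the difference between the largest and the smallest total degree of a nonzero Laurent polynomial its spread. Spreads add under multiplication. So it suffices to show that $Y_B$ has a monomial in the $x_i-a$ whose degree is bounded independently of $B$ and $z$. Indeed, the spread of $\Gamma$ then tends to infinity with $B$, and again some monomial involves at least $K-1$ variables.

The series $G_a(\zeta)=\sum_n\gamma_n(a)\zeta^n$ equals $\sum\alpha_i\zeta^i/(1-\sum(\beta_i+a\alpha_i)\zeta^i)$, so $G_0=G_a/(1+aG_a)$. The exponents occurring in $G_0$ have greatest common divisor $1$, because $\gamma_i(0)\ge\alpha_i$ and $\gamma_{i+l}(0)\ge\beta_l\gamma_i(0)$. The same is therefore true of $G_a$. Thus every $n\ge n_0$ is a sum of indices $i$ with $\gamma_i(a)\ne0$, where $n_0$ depends only on the coefficients. At $(a,\dots,a)$ we have $Y_i=\delta+\sum_l(\beta_l+a\alpha_l)Y_{i-l}$ for $i>d$, so $d+1$ consecutive $Y_i$ cannot all vanish. Choose $n\in[n_0,n_0+d]$ with $Y_{B-n}\ne0$. By (\ref{chain}), $Y_B$ has a nonzero derivative of order at most $n_0+d$ at this point.
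\end{proof}

\subsubsection{Proof of Proposition \ref{fourier}}
Put $a=\vt/12$ and $\omega=a2^{-k}$. Choose $K\ge k$ with $(1-a)^K\le\omega/4$, and put $\eta=a2^{-K}/4$. Take $B>d$ as in Lemma \ref{nondeg}, with $M(1)^B$ positive. Let $\ell=(m+1)B$, where $m$ will be large. For $j\le m$, block $j$ is $x^{(j)}=(x_{(j-1)B+1},\dots,x_{jB})$.

For fixed $m$, it is enough to prove the bound for large $t$ along every sequence of data with $t\to\infty$ and $\Lambda=t^{o(1)}$. Indeed, if no $\eta_0,t_0$ existed, counterexamples with $\eta_0\to0$ would form such a sequence. All derivatives of bounded order of $\Phi$ and of the maps in (\ref{forward}) are at most $t^{o(1)}$ when $x_i\in[1/(2\Lambda),2\Lambda]$ and $|z|\le t^{o(1)}$.

In this proof $C$ and $c$ do not depend on $m$, though constants implied by $O(\cdot)$ may. Call a quantity \emph{negligible} if it is $O(t^{C-cm})$. It suffices to show that $\E e^{\ii t\Phi(Z)}$ is negligible.

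Let $v_0=v$, $v_i=g_{x_i}(v_{i-1})$, $u_\ell=u$ and $u_{i-1}=M(x_i)^Tu_i$. Put $z_j=(v_{(j-1)B},u_{(j-1)B})$. Then
\begin{equation}\label{deriv}
\partial\Phi/\partial x_{jB}=\Gamma(z_j;x^{(j)})\ge t^{-o(1)}\qquad(j\le m).
\end{equation}
The lower bound holds because $v_{jB-1}(1)\ge\delta$ and $M(1)^B$ is positive.

The state $z_j$ depends on all blocks, but once $u_0$ is known it is a function of the earlier blocks only. We exploit this by guessing $u_0$. Let $\mathcal U=t^{-2}\mathbb Z^d\cap[-t,t]^d$, a set of at most $t^{4d}$ points. For $\hat u\in\mathcal U$, let $z_j(\hat u)$ be the state at the start of block $j$ when (\ref{forward}) is run from $(v,\hat u)$. It depends only on the blocks before $j$, and
\begin{equation}\label{guess}
|z_j(\hat u)-z_j|\le t^{-2+o(1)}\quad\text{if $\hat u$ is a point of $\mathcal U$ nearest to $u_0$.}
\end{equation}
A union bound over $\mathcal U$ costs a power of $t$ which is independent of $m$.

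\medskip\noindent{\it Step 1. Good blocks.}
Divide the line into dyadic cells of a common length in $(t^{-2\eta}/2,t^{-2\eta}]$. A cell is light for $Z_i$ if its probability is below $t^{-3\eta}$. The probability that $Z_i$ falls in a light cell is at most $t^{-\eta+o(1)}$. Below, $S$ ranges over subsets of $\{1,\dots,B-1\}$ of size $K-1$. Call block $j$ good at $x$ if none of its coordinates is in a light cell and $|\partial_S\Gamma(z_j;x^{(j)})|\ge2t^{-\eta}$ for some $S$.

Consider the compact semialgebraic sets
$$
\mathcal Z_L=\Bigl\{z=(v',u'):\ v'\ge0,\ |z|\le L,\ \max_{x\in[1/L,L]^B}|\Gamma(z;x)|\ge1/L\Bigr\}.
$$
By Lemma \ref{nondeg}, the polynomial $P_z(x)=\prod_i\kappa(x_i)^4\sum_S(\partial_S\Gamma(z;x))^2$ is nonzero for $z\in\mathcal Z_L$. The minimum over $\mathcal Z_L$ of its largest absolute coefficient is a positive semialgebraic function of $L$. Semialgebraic functions of one variable grow at most polynomially \cite[Section 2.6]{BCR}, so this minimum is at least $L^{-C}$ for large $L$. By (\ref{deriv}) and (\ref{guess}), we can choose $L=t^{o(1)}$, tending to infinity, such that $z_j(\hat u)\in\mathcal Z_L$ whenever $\hat u$ is nearest to $u_0$.

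Suppose that a polynomial in one variable, of degree at most $D$, has a coefficient of modulus at least $b$. By factorization, the part of $[0,\Lambda]$ where its modulus is at most $sb$ is covered, for small $s$, by $D$ intervals of length $C\Lambda s^{1/D}$. Apply this to one variable after another, with $s=t^{-\eta/B}$. We get
$$
P\Bigl(\max_S|\partial_S\Gamma(z;Z^{(j)})|<3t^{-\eta}\Bigr)\le t^{-c}\qquad\text{uniformly in }z\in\mathcal Z_L .
$$
Let $E_j(\hat u)$ be the event that $z_j(\hat u)\in\mathcal Z_L$ and that either block $j$ has a coordinate in a light cell or $\max_S|\partial_S\Gamma(z_j(\hat u);Z^{(j)})|<3t^{-\eta}$. Given the earlier blocks, it has probability at most $t^{-c}$. If block $j$ is not good, then $E_j(\hat u)$ occurs for the nearest $\hat u$. So the probability that fewer than $m/2$ blocks are good is at most $t^{4d}2^mt^{-cm/2}$, which is negligible.

Condition on the cells of all variables. We may assume that their product contains a point at which at least $m/2$ blocks are good. Let $\bar z_j$ and $S_j$ be the states and sets belonging to these blocks at that point. Throughout the product of cells, $|z_j-\bar z_j|\le t^{-2\eta+o(1)}$ and
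\begin{equation}\label{lower}
|\partial_{S_j}\Gamma(z;x^{(j)})|\ge t^{-\eta}\qquad\text{if }|z-\bar z_j|\le t^{-3\eta/2}.
\end{equation}

\medskip\noindent{\it Step 2. Choice of scales.}
In a good block $j$, denote the last variable by $Z_{j,1}$ and the variables indexed by $S_j$ by $Z_{j,2},\dots,Z_{j,K}$. Their conditional laws satisfy $\mu(I)\le t^{3\eta+o(1)}|I|^\vt$. Start with $T_0=t$. For $i=1,\dots,K$ in turn, apply Lemma \ref{pieces} to $Z_{j,i}$ with $\rho=T_{i-1}^{-a}$, and condition on the set in which this variable falls. If it falls in none, abandon the block. Otherwise it is now $\rho_{j,i}$-regular, with $T_{i-1}^{-1/2}\le\rho_{j,i}\le T_{i-1}^{-a}$, and we put $T_i=T_{i-1}\rho_{j,i}$.

By induction $t^{2^{-i}}\le T_i\le t^{(1-a)^i}$. In particular $\rho\le t^{-4\eta}$ at each stage, so the lemma applies. Blocks are abandoned independently, each with probability at most $Kt^{-4\eta}$. Outside an event of negligible probability at least $m/4$ blocks survive, and for these
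\begin{equation}\label{scales}
t^{2^{-K}}\le t\rho_{j,1}\cdots\rho_{j,K}\le t^{\omega/4},\qquad \max_{i\le k}\rho_{j,i}\le t^{-\omega}.
\end{equation}
Sort the surviving blocks by the integer parts of $(4K/\omega)\log\rho_{j,i}/\log t$, $i\le K$. Some class $\mathcal J$ has $m'\ge cm$ elements. The numbers $\rho_i=\max_{j\in\mathcal J}\rho_{j,i}$ satisfy
\begin{equation}\label{common}
t\rho_1\cdots\rho_K\le t^{\omega/2},\qquad \rho_1\le t^{-\omega}.
\end{equation}
Condition on all variables other than $Z_{j,i}$, $j\in\mathcal J$, $i\le K$. We have conditioned only on product sets, so the remaining variables are independent.

\medskip\noindent{\it Step 3. Differencing and linearization.}
Apply (\ref{box}) to the $K-1$ vectors $(Z_{j,i})_{j\in\mathcal J}$, $2\le i\le K$. It gives $|\E e^{\ii t\Phi}|^{2^{K-1}}\le\E e^{\ii t\Psi}$, where $\Psi$ is the alternating sum over $\bw\in\{0,1\}^{K-1}$. Let $x_j^\circ$ be the left endpoint of the interval carrying $Z_{j,1}$, and let $h_j=Z_{j,1}-x_j^\circ$. As a polynomial in $h$,
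$$
\Psi=\Psi_0+\sum_{j\in\mathcal J}c_jh_j+\Psi_2(h),
$$
where $\Psi_2$ collects the terms of degree at least $2$. Every coefficient is a $(K-1)$-fold difference of a derivative of $\Phi$, so it is at most $t^{o(1)}\rho_2\cdots\rho_K$. By (\ref{common}), a term of degree $n\ge2$ in $t\Psi_2$ is at most $t^{\omega/2-\omega(n-1)+o(1)}\le t^{-\omega n/4+o(1)}$ when all $|h_j|\le\rho_1$.

Hence $e^{\ii t\Psi_2}$ is bounded on the complex polydisc $|h_j|\le\rho_1t^{\omega/5}$. By Cauchy's estimates, its Taylor series in $h/\rho_1$ has bounded coefficients, and the terms of degree above $m'/2$ add up to $O(t^{-\omega m'/10})$. Each remaining monomial omits at least $m'/2$ variables. Let $\varphi_j$ be the characteristic function of $Z_{j,1}$. Integrating first in $h$, we obtain
\begin{equation}\label{product}
|\E e^{\ii t\Psi}|\le O(1)\sum_{\mathcal J'\subset\mathcal J,\ |\mathcal J'|\ge m'/2}\E\prod_{j\in\mathcal J'}|\varphi_j(tc_j)|+O(t^{-\omega m'/10}).
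\end{equation}

\medskip\noindent{\it Step 4. Multiplying the gains.}
Let $x_{\bw}\in\R^\ell$ be the point which uses the copies selected by $\bw$, with each $Z_{j,1}$ replaced by $x_j^\circ$. Let $z_j^{\bw}$ be its states. By (\ref{deriv}),
$$
c_j=\sum_{\bw}(-1)^{|\bw|}\,\Gamma(z_j^{\bw};x_{\bw}^{(j)}).
$$
For a family of guesses $\hat u=(\hat u^{\bw})\in\mathcal U^{2^{K-1}}$, define $c_j(\hat u)$ by the same formula with $z_j^{\bw}(\hat u^{\bw})$ in place of $z_j^{\bw}$. Put
$$
W_j(\hat u)=1_{\{|z_j^{0}(\hat u^{0})-\bar z_j|\le t^{-3\eta/2}\}}\bigl(|\varphi_j(tc_j(\hat u))|+t^{-1/2}\bigr).
$$
Since $|\varphi_j|$ is $1$-Lipschitz, (\ref{guess}) shows that the nearest guesses give $|\varphi_j(tc_j)|\le W_j(\hat u)$ for all $j\in\mathcal J$.

Now fix $\hat u$, condition on the blocks before $j$, and suppose that the indicator equals $1$. With $Z'$ an independent copy of $Z_{j,1}$,
$$
\E|\varphi_j(tc_j(\hat u))|^2=\E\exp\bigl(\ii t(Z_{j,1}-Z')c_j(\hat u)\bigr).
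$$
Condition also on $Z'$ and $Z^1_{j,2},\dots,Z^1_{j,K}$. The phase is then a function of $Z_{j,1},Z^0_{j,2},\dots,Z^0_{j,K}$. Every term with $\bw\ne0$ omits one of these variables. So the full mixed derivative of the phase is $t\,\partial_{S_j}\Gamma(z_j^0(\hat u^0);x_0^{(j)})$. By (\ref{lower}), Lemma \ref{oneblock} applies with $A=t^{1-\eta}$ and $A'=t^{1+o(1)}$. By (\ref{scales}), its bound is at most $Ct^{-\tau(2^{-K}-\eta)}+t^{-3\omega/4+o(1)}$.

Thus the conditional mean of $W_j(\hat u)$, given the earlier blocks, is at most $t^{-c}$. The $W_j(\hat u)$ are nonnegative and adapted. Summing over the guesses gives
$$
\E\prod_{j\in\mathcal J'}|\varphi_j(tc_j)|\le t^{4d2^{K-1}}t^{-cm'/2}.
$$
So (\ref{product}) is negligible, and so is its $2^{K-1}$-th root. Taking $m$ large finishes the proof. \qed

\subsection{Smoothness of the marginal distribution}\label{sec-S}
To use Proposition \ref{fourier} we must find $\ell$ consecutive innovations of moderate size which still have enough influence on $\sigma_0$. The probability that there are none produces the exponent $r\vt$.

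\begin{prop}\label{besov}
Assume {\rm(M)} and {\rm(H$_\theta$)}, and let $\mu$ be the law of $\log\sigma_0$. Let $\psi$ be a Schwartz function whose Fourier transform vanishes near $0$, and put $\psi_T(x)=T\psi(Tx)$. Then $\|\psi_T*\mu\|_1=O(T^{-s})$ as $T\to\infty$, for every $s<r\vt$.
\end{prop}
\begin{proof}
Choose $\eta\in(0,1/4)$ with $s<r\vt(1-2\eta)$, and $N$ with $\eta(N-1)/2>s+1$. Take $\ell,\eta_0$ from Proposition \ref{fourier}. Put $\eta_1=\eta_0\eta/(4\ell)$ and $n=\lfloor(\log T)^2\rfloor$.

Divide $(0,\infty)$ into cells $[(1+1/n)^i,(1+1/n)^{i+1})$. Call an index $j\le n$ \emph{bad} unless the cell of $\xi_j$ lies in $[T^{-\eta_1},T^{\eta_1}]$ and has probability at least $T^{-\eta_1}$. Each index is bad with probability at most $T^{-c}$. If the constant $B_0$ is large, the following hold outside an event of probability $O(T^{-s})$:
\begin{itemize}
\item[(a)] there are at most $B_0$ bad indices;
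\item[(b)] $\sum_{j>n/2}w_j\le T^{-2}$;
\item[(c)] if $r<\infty$, then $\prod_{j\in D}\min(\xi_j,1)\ge T^{-r(1-2\eta)}$ for every $D\subset[1,n]$ with at most $B_0(2\ell B_0+d)$ elements.
\end{itemize}
Here (a) is a union bound and (b) follows from (\ref{tail}). For (c), use Markov's inequality, the finiteness of $\E\min(\xi_1,1)^{-\vt'}$ for $\vt'<\vt$, and a union bound over $D$.

Assume (a)--(c). Let $J_0$ maximize $w_j$ over $j\ge0$. Given $J_i$, stop if $(J_i,J_i+\ell]$ has no bad index. Otherwise let $J_i'>J_i$ be the least index such that $(J_i',J_i'+2\ell]$ has no bad index, and let $J_{i+1}$ maximize $w_j$ over $j>J_i'$. Each $J_i'$ is bad, and $J_i'-J_i\le2\ell B_0$. So we stop after at most $B_0$ steps, at an index $J$. If we do not stop at $J_{i+1}$, then $J_{i+1}>J_i'+\ell$. Hence the intervals $D_i=(J_i,J_i'+d]$ are disjoint.

If some $\beta_l>0$, then $w_{j+l}\ge\beta_lw_j$, and so $w_{J_{i+1}}\ge cw_{J_i}$. If $r<\infty$, consider for each $l$ with $\alpha_l>0$ the path $J_i+l,\,J_i+l+d,\,J_i+l+2d,\dots$, stopped when it first exceeds $J_i'$. These $r$ paths lie in $D_i$. They are disjoint, since they belong to different residue classes modulo $d$. By (\ref{weights}), $w_{J_{i+1}}/w_{J_i}$ is at least a constant times the product of the $\xi_j$ along any one of them. Taking the geometric mean,
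$$
w_{J_{i+1}}\ge cw_{J_i}\prod_{j\in D_i}\min(\xi_j,1)^{1/r}.
$$
Note that $w_{J_0}\ge1$. In both cases, induction using (b) and (c) gives $w_{J_i}\ge cT^{-1+2\eta}w_{J_0}$ and $J_i\le n/2$ for all $i$.

We have $\sigma_0^2\le\delta nw_{J_0}$. Since $w_J=\max_{j\ge J}w_j$, we also have $\langle U_{J+\ell},V_{-J-\ell}\rangle\le\delta nw_J$. Every coordinate of $U_{J+\ell}$ is at least $cT^{-\eta_1\ell}w_J$, because $M(1)^\ell$ is positive. Therefore, with a power of $T$ to spare in both inequalities,
\begin{equation}\label{window}
(J,J+\ell]\subset[1,n]\text{ has no bad index},\qquad |U_J|\ge T^{-1+\eta}\sigma_0^2,\qquad |V_{-J-\ell}|\le T^{2\eta_1\ell}.
\end{equation}

Condition on the cells of $\xi_1,\dots,\xi_n$ and on all $\xi_j$ with $j>n$. The quantity $\sigma_0^2$ and the coordinates of $U_j$ and $V_{-j}$ are polynomials in $\xi_1,\dots,\xi_n$ with nonnegative coefficients, affine in each variable. On the product of cells they vary by a factor of at most $(1+1/n)^n<3$. Thus, outside a set of conditioning data of probability $O(T^{-s})$, some $J$ satisfies (\ref{window}) on the whole product. Take the least such $J$, and condition further on all $\xi_j$ with $j\notin(J,J+\ell]$.

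Let $\underline\sigma^2$ be the infimum of $\sigma_0^2$ on the product of cells. Then $\sigma_0^2/\underline\sigma^2\in[1,3]$, and
$$
\sigma_0^2=\text{const}+\langle U_J,\,g_{\xi_{J+1}}\circ\dots\circ g_{\xi_{J+\ell}}(V_{-J-\ell})\rangle .
$$
The remaining $\ell$ variables are independent, and their laws give mass at most $CT^{\eta_1}|I|^\vt$ to each interval $I$. If $|t|\ge T^{1-\eta/2}$, then $|t||U_J|/\underline\sigma^2\ge T^{\eta/2}$. By the choice of $\eta_1$, Proposition \ref{fourier} applies. It bounds the conditional characteristic function of $\sigma_0^2/\underline\sigma^2$ at such $t$ by $(|t|T^{-1+\eta})^{-N}$.

By Fourier inversion, this variable has a conditional density whose derivatives of order at most $N-2$ are $O(T^{(1-\eta/2)(N-1)})$. The same holds for $\log\sigma_0$, whose conditional law is carried by an interval of bounded length. Since $\psi$ is the $(N-2)$-th derivative of a Schwartz function, the convolution of this law with $\psi_T$ has $L^1$ norm $O(T^{1-\eta(N-1)/2})=O(T^{-s})$. For the exceptional data the norm is at most $\|\psi\|_1$. Averaging completes the proof.
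\end{proof}

\begin{proof}[Proof of the positive part of Theorem \ref{smooth}]
For fixed $A$, the function $G(x)=H(e^{\min(x,A)})$ is bounded and $\theta$-H\"older. Since $\sigma^2\ge\delta$, we have $F(e^x)=(G*\mu)(x)$ for $x\le A+\frac12\log\delta$. Let $G_T$ be the Littlewood--Paley piece of $G$ at frequencies of order $T$, so that $\|G_T\|_\infty\le CT^{-\theta}$. Choose $\psi$ as in Proposition \ref{besov} with $G_T*\psi_T=G_T$. Then $\|G_T*\mu\|_\infty\le CT^{-\theta-s}$ for every $s<r\vt$. By the Littlewood--Paley characterization of H\"older classes, $G*\mu$ has every order of smoothness below $\theta+r\vt=s^*$. For the negative half-line, replace $\eps$ by $-\eps$.
\end{proof}

\subsection{Increments of the empirical process}
Assume (M) and (H$_\theta$). Let $\mathcal K$ be a compact interval on which $F$ is Lipschitz, and put $S_n(I)=\sum_{i\le n}(1_I(X_i)-P(X_i\in I))$.

\begin{lem}\label{expo}
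Let $I=(x,x']\subset\mathcal K$ and $v=|I|+1/N$, or let $I=(-\infty,x]$ with $x\in\mathcal K$ and $v=1$. For large $N$ and $z\ge(\log N)^3$,
$$
P\Bigl(\max_{n\le N}|S_n(I)|>z\Bigr)\le4\exp\Bigl(-\frac{cz^2}{Nv+z(\log N)^2}\Bigr)+CN^{-5}.
$$
\end{lem}
\begin{proof}
Define $\sigma_i^{(m)}$ by keeping the first $m$ terms of the series (\ref{weights}) for $\sigma_i^2$. Then $X_i^{(m)}=\sigma_i^{(m)}\eps_i$ depends only on $\eps_{i-m+1},\dots,\eps_i$. By (H$_\theta$) and (\ref{tail}), uniformly in $x\in\mathcal K$,
\begin{equation}\label{approx}
P\bigl(1_{\{X_i\le x\}}\ne1_{\{X_i^{(m)}\le x\}}\bigr)=\E|H(x/\sigma_i)-H(x/\sigma_i^{(m)})|\le Ce^{-cm}.
\end{equation}
So $|\mathrm{Cov}(1_I(X_0),1_I(X_j))|\le Ce^{-cj}$. For $I\subset\mathcal K$ and $j\ge1$ it is also at most $C|I|^{1+\theta}$, since $P(X_j\in I)\le C|I|^\theta$ conditionally on the past. Summing the smaller of the two bounds gives $\mathrm{Var}\,S_m(I)\le Cmv$.

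Take $m=\lceil(\log N)^2\rceil$. By (\ref{approx}), replacing $X_i$ by $X_i^{(m)}$ changes none of the first $N$ indicators, outside an event of probability $O(N^{-5})$. It changes their means by $O(N^{-5})$ and preserves the variance bound. Cut $[1,N]$ into blocks of length $m$. The sums over odd blocks are independent, and so are those over even blocks. Apply Bernstein's maximal inequality to each family. An incomplete block contributes at most $m$.
\end{proof}

\begin{lem}\label{reduce}
Uniformly on an admissible interval, $Q_n(y)-Q(y)=O_{a.s.}(\lambda_n)$ and
\begin{equation}\label{inversion}
F(Q_n(y))-y=y-F_n(Q(y))+O_{a.s.}(b_n).
\end{equation}
Consequently,
\begin{equation}\label{taylor}
R_n(y)=F(Q_n(y))-y-f(Q(y))\bigl(Q_n(y)-Q(y)\bigr)+O_{a.s.}(b_n).
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal K$ be a compact neighbourhood of $[Q(y_1),Q(y_2)]$ on which $f$ is continuous and positive. Let $N$ run through powers of $2$, and let $A$ be a large constant.

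For each $l$ with $2^l\le\sqrt N$, divide $\mathcal K$ into $2^l$ equal intervals. Apply Lemma \ref{expo} to each of them with $z=A(N2^{-l}(l+\log\log N))^{1/2}$. Apply it also to the half-line to the left of $\mathcal K$, with the same $z$ as for $l=0$. The total exceptional probability is $O((\log N)^{-2})$, which is summable. Chaining and monotonicity give $\sup_{\mathcal K}|F_n-F|=O_{a.s.}(\lambda_n)$, with a nonrandom constant. Hence $\sup|Q_n-Q|\le C\lambda_n$ eventually, almost surely.

Next take a grid in $\mathcal K$ of mesh of order $1/N$. Apply Lemma \ref{expo} with $z=ANb_N=A(N\lambda_N\log N)^{1/2}$ to the $O(N^2)$ grid intervals of length at most $C\lambda_N$. The exceptional probabilities are again summable. So the increments of $F_n-F$ over subintervals of $\mathcal K$ of length at most $C\lambda_n$ are $O_{a.s.}(b_n)$. There are no ties because $H$ is continuous, and thus $|F_n(Q_n(y))-y|\le1/n$. This proves (\ref{inversion}).
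\end{proof}

If $s^*>1$, the positive part of Theorem \ref{smooth} and (\ref{taylor}) give $\sup|R_n|=O_{a.s.}(\lambda_n^s+b_n)$ for every $s<\min(s^*,2)$. This proves Theorem \ref{main}(i) and the first assertion of Theorem \ref{slow}.

\subsection{Examples below the threshold}\label{sec-ex}
From now on all $\beta_i$ vanish. Fix $c_0>0$ with $4c_0^2\sum\alpha_j<1$, and put $x_0=c_0\sqrt\delta$. All innovation laws will be carried by $[-2c_0,2c_0]$. For such laws (M) holds, $\delta\le\sigma^2\le C$, and $w_j\le Ce^{-cj}$, with uniform nonrandom constants.

Let $\mathcal H$ be the class of these laws whose density is $C^\infty$ on $\R\setminus\{0\}$ and equals a positive multiple of $|x|^{\theta-1}$ near $0$. They satisfy (H$_\theta$). Fix a symmetric $H_0\in\mathcal H$ whose density $h_0$ is positive for $0<|x|<2c_0$.

Suppose that $s^*>1$, that $H$ satisfies (H$_\theta$), and that $H\ge H_0/2$ as measures. Then $f$ is continuous near $x_0$, and $f(x_0)\ge\frac12\E\sigma^{-1}h_0(x_0/\sigma)>0$. So $y_0=F(x_0)$ lies inside an admissible interval. Put
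$$
D_n=Q_n(y_0)-x_0,\qquad \Delta(h)=F(x_0+h)-y_0-f(x_0)h .
$$
Then (\ref{taylor}) reads
\begin{equation}\label{point}
R_n(y_0)=\Delta(D_n)+O_{a.s.}(b_n).
\end{equation}

\begin{lem}\label{clt}
In this situation $\sqrt nD_n$ has a nondegenerate centered normal limit, and $0<\limsup D_n/\lambda_n<\infty$ almost surely.
\end{lem}
\begin{proof}
By (\ref{approx}), the norms $\|\E(1_{\{X_j\le x_0\}}-y_0\mid\eps_0,\eps_{-1},\dots)\|_2$ are summable over $j\ge0$. So $1_{\{X_j\le x_0\}}-y_0$ is a stationary ergodic martingale difference plus an $L^2$ coboundary \cite{Gordin}. Its sums therefore obey the central limit theorem and the law of the iterated logarithm \cite{Stout}, with variance $\lim n\,\mathrm{Var}F_n(x_0)$.

To see that this limit is positive, let a fair coin decide whether $\eps_j$ is drawn from $H_0$ or from $2H-H_0$. Condition on everything except the signs of the innovations drawn from $H_0$. These signs are independent and symmetric, and they do not affect the volatilities. Hence $n\,\mathrm{Var}F_n(x_0)\ge\frac18H_0(\{|x|>c_0\})>0$. Now use (\ref{inversion}).
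\end{proof}

Let $H=(H_0+\tilde H)/2$, where $\tilde H(x)=((x-c_0)/c_0)^\theta$ on $[c_0,2c_0]$. For small $h$, $F(x_0+h)$ is the sum of a smooth function and
$$
G(h)=\tfrac12\E\tilde H((x_0+h)/\sigma).
$$
Since $\sigma\ge\sqrt\delta$, we have $G(h)=0$ for $h\le0$. For $h>0$ the integrand is $O(h^\theta)$. It vanishes unless $\sigma^2-\delta\le Ch$, and it is at least $ch^\theta$ if $\sigma^2-\delta\le ch$. Moreover $\sigma_0^2-\delta\asymp\sum_{j:\alpha_j>0}\xi_j$ and $P(\xi_j\le h)\asymp h^\vt$. Therefore
$$
G(h)\asymp h^{\theta+r\vt}=h^{s^*}\qquad(h\downarrow0).
$$
A $C^s$ function which vanishes for $h\le0$ is $O(h^s)$. So $F$ is not $C^s$ near $x_0$ for any $s>s^*$, and Theorem \ref{smooth} is proved.

If $1<s^*<3/2$, then $\Delta(h)=G(h)+O(h^2)$ and $b_n=o(\lambda_n^{s^*})$. Formula (\ref{point}), with Lemmas \ref{reduce} and \ref{clt}, completes the proof of Theorem \ref{slow}. Whenever $\theta(r+2)<3$, we may use this example with an exponent $\theta'\ge\theta$ such that $2<\theta'(r+2)<3$. This proves the first case of Theorem \ref{main}(ii).

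\subsection{An example at the threshold}
Now let $\alpha_1,\dots,\alpha_q>0$ and $\theta=3/(q+2)$, so that $\theta+q\vt=3/2$. The preceding example is no longer enough, since $\lambda_n^{3/2}=o(b_n)$. We use the fact that the influence of the remote past can be cut to $1/T$ in many ways: take $\xi_2,\dots,\xi_q$ of order $1/T$, $\xi_1$ of order $a$, and $\xi_{q+1}$ of order $1/(Ta)$. Each dyadic range of $a$ has probability of order $T^{-q\vt}$. We shall make the contributions of about $\log T$ such ranges add up.

\subsubsection{Conditional characteristic functions}
\begin{lem}\label{asym}
Let $H\in\mathcal H$ and $\varphi(t)=\E e^{\ii t\sigma_0^2}$. Let $\varphi_j(t,a)$ be the same expectation with $\xi_j$ replaced by $a$. There is a complex number $A\ne0$ such that, as $T\to\infty$, uniformly for $t\asymp T$ and $T^{-2/3}/2\le a\le2T^{-1/3}$,
$$
\varphi_1(t,a)=(A+o(1))e^{\ii t\delta(1+\alpha_1a)}t^{-q\vt}a^{-\vt},\qquad
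|\varphi(t)|+\sup_{j\ge2}|\varphi_j(t,a)|=O(T^{-q\vt-\vt/4}a^{-\vt}).
$$
\end{lem}
\begin{proof}
By (\ref{weights}), $\sigma_0^2/\delta$ is the sum of $\prod_i\alpha_{j_i-j_{i-1}}\xi_{j_i}$ over finite chains $0=j_0<j_1<\cdots$ with steps at most $q$. Fix a small $\eta>0$. Suppose that the coefficient of $\xi_l$ in $\sigma_0^2$ is always at least $cb$, where $b=1$ or $b=a$. Then inserting a smooth cutoff to $\xi_l\le2T^{-1+\eta}/b$ changes the expectation by $O(T^{-N})$ for every $N$. This follows by repeated integration by parts in $\xi_l$, in which the phase is affine.

We can take $b=1$ for $l\le q$. If $\xi_j=a$ with $j\le q$, we can take $b=a$ for $q<l\le q+j$. Bound each expectation by the probability of the region left by the cutoffs. For $\varphi$, and for $\varphi_j$ with $j>q$, we get $O(T^{-q\vt+C\eta})$. For $j\le q$ we get $O(T^{-(q-1)\vt+C\eta}(Ta)^{-j\vt})$. These bounds give the second assertion.

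For $j=1$, the cutoffs concern $\xi_2,\dots,\xi_{q+1}$ and leave a region of probability $O(T^{-q\vt+C\eta}a^{-\vt})$. On this region
$$
\sigma_0^2=\delta(1+\alpha_1a)+\sum_{l=2}^q(\alpha_l+\alpha_1\alpha_{l-1}a)Y_l\xi_l+\alpha_1\alpha_qaY_{q+1}\xi_{q+1}+O(T^{-4/3+2\eta}).
$$
Here $Y_l\in[\delta,C]$ is $\sigma_{-l}^2$ evaluated at $\xi_2=\dots=\xi_{q+1}=0$. Dropping the error term changes the expectation by $o(T^{-q\vt}a^{-\vt})$. Remove the cutoffs again and condition on $\xi_l$, $l>q+1$. The expectation factorizes. The density of $\xi_l$ is a multiple of $x^{\vt-1}$ near $0$ and is smooth elsewhere, so $\E e^{\ii s\xi_l}\sim A_1s^{-\vt}$ as $s\to+\infty$, with $A_1\ne0$. The first assertion follows with $A=A_1^q\,\E(\alpha_1\alpha_qY_{q+1}\prod_{l=2}^q\alpha_lY_l)^{-\vt}$.
\end{proof}

\subsubsection{Perturbation at one frequency}
Fix a smooth $\chi\ge0$, not identically zero, with support in $[1,2]$. Put $\psi(x)=\int e^{\ii sx}\chi(s)\,ds$, so that $\int\psi=0$. For an innovation law $H$ define
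$$
L_T(H)=\int_0^\infty\psi(T(x^2-x_0^2))\,dF(x).
$$
For fixed $T$ this is continuous in $H$ with respect to total variation, as one sees by truncating the series for $\sigma_0^2$.

\begin{lem}\label{perturb}
There is a constant $C_0$ with the following property. For $H\in\mathcal H$ and $\eta\in(0,1)$ there is $c>0$ such that, for every large $T$, some $H'=(1-m)H+\mu\in\mathcal H$ satisfies
$$
|L_T(H')|\ge cT^{-3/2}\log T .
$$
Here $\mu\ge0$ has mass $m\le C_0T^{-\theta/6}$, and $\mu(I)\le C_0\eta|I|^\theta$ for all intervals $I$.
\end{lem}
\begin{proof}
For integers $i\in[T^{\theta/3},T^{2\theta/3}]$ put
$$
a_i=i^{1/\theta}/T,\qquad z_i=c_0(1+\alpha_1a_i)^{-1/2},\qquad m_i=(T\sqrt{a_i})^{-\theta}=T^{-\theta/2}i^{-1/2}.
$$
Fix a small $b>0$, depending only on $c_0$ and the coefficients. Let $\pi_i$ be a law on $\{x>0:|x^2-a_i|\le b/T\}$ with a smooth density bounded by $CT\sqrt{a_i}$. Let $\mu_i^+$ be a law on $[z_i-b/T,z_i+b/T]$ with a smooth density bounded by $CT$, and let $\mu_i^-$ be its reflection in $0$. For signs $\zeta_i=\pm1$ and $u_1,u_2\in[0,\eta]$ define
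$$
H^\pm=H+u_1\sum_i1_{\{\zeta_i=1\}}m_i(\pi_i-H)+u_2T^{-\theta}\sum_i(\mu_i^{\pm\zeta_i}-H).
$$

Both laws have the required form. Indeed, the added mass is $O(T^{-\theta/6})$. The bumps $m_i\pi_i$ and $T^{-\theta}\mu_i^\pm$ have disjoint supports, and each gives mass at most $C|I|^\theta$ to any interval $I$. For $i<i'$ we also have
$$
\sum_{i<l\le i'}m_l\le2(a_{i'}^{\theta/2}-a_i^{\theta/2})\le2(\sqrt{a_{i'}}-\sqrt{a_i})^\theta,\qquad
(i'-i)T^{-\theta}=a_{i'}^\theta-a_i^\theta\le C|z_{i'}-z_i|^\theta .
$$
Together these give the bound on $\mu(I)$.

The law of $\eps^2$, and hence that of $\sigma^2$, is the same under $H^+$ and $H^-$. Therefore
$$
L_T(H^+)-L_T(H^-)=u_2T^{-\theta}\sum_i\zeta_i\int\E\psi(T(\sigma_0^2z^2-x_0^2))\,\mu_i^+(dz).
$$
Let $\mathcal P(u_1,u_2)$ be the right side without the factor $u_2$, averaged over independent symmetric signs. Put $n=\lfloor(\log T)^2\rfloor$. With an error $O(T^{-2})$, we may give the innovations at lags above $n$ the law $H$. Expand the joint law of the other $n$ innovations in powers of $u_1,u_2$. The terms of degree above $D=\lceil18/\theta\rceil$ contribute $O((nT^{-\theta/6})^D)=O(T^{-2})$.

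Thus $\mathcal P$ is within $O(T^{-2})$ of a polynomial of degree at most $D$. The mean of $\zeta_i1_{\{\zeta_l=1\}}$ is $1/2$ for $l=i$ and $0$ otherwise. So the coefficient of the monomial $u_1$ is
$$
\frac{T^{-\theta}}2\sum_im_i\sum_{j\le n}\iiint\chi(s)e^{-\ii sTx_0^2}\bigl(\varphi_j(sTz^2,x^2)-\varphi(sTz^2)\bigr)\,ds\,\mu_i^+(dz)\,\pi_i(dx).
$$
Apply Lemma \ref{asym}. The leading term of $\varphi_1$ carries the phase $sT(z^2\delta(1+\alpha_1x^2)-x_0^2)$. By the choice of $z_i$, this phase has modulus at most $Cb\le1$ on the domain of integration. The other terms are of smaller order, even after summing over $j\le n$. Dividing by $A$ and taking real parts, we see that the coefficient has modulus at least
$$
cT^{-\theta-q\vt}\sum_im_ia_i^{-\vt}=cT^{-3/2}\sum_i\frac1i\ge cT^{-3/2}\log T .
$$
All norms on polynomials of degree at most $D$ are equivalent. Hence $|\mathcal P|\ge cT^{-3/2}\log T$ at some point of $[\eta/2,\eta]^2$. For this point and some choice of signs, one of $H^+$ and $H^-$ is the required law.
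\end{proof}

\subsubsection{Conclusion of the proof of Theorem \ref{main}}
Start from $H_0$ and apply Lemma \ref{perturb} repeatedly, with $\eta=2^{-k}$ and $T=T_k$ at step $k$. Let $T_k$ grow so fast that the masses $m$ add up to less than $1/2$, and that step $k$ changes each $L_{T_j}$, $j<k$, by at most $2^{-k}T_j^{-3/2}$. The laws converge in total variation to some $H\ge H_0/2$ which satisfies (H$_\theta$). For $\theta=1$ their continuous densities converge uniformly. If each $T_k$ is large enough, then
\begin{equation}\label{large}
|L_{T_k}(H)|\ge T_k^{-3/2}(\log T_k)^{3/4}\qquad\text{for all }k .
\end{equation}

Suppose that $\Delta(h)=O(|h|^{3/2}(\log(1/|h|))^{2/3})$ as $h\to0$. In $L_T(H)$ write $dF(x)=f(x_0)\,dx+d\Delta(x-x_0)$. The first part contributes $O(T^{-2})$, because $\int\psi=0$. By integration by parts, the second contributes $O(T^{-3/2}(\log T)^{2/3})$. This contradicts (\ref{large}). So there are nonzero $h_k\to0$ with
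$$
|\Delta(h_k)|\ge|h_k|^{3/2}(\log(1/|h_k|))^{2/3}.
$$

Put $n_k=\lceil h_k^{-2}\rceil$. By Lemma \ref{clt}, $\liminf_kP(D_{n_k}/h_k\ge1)>0$. So with positive probability $D_{n_k}/h_k\ge1$ for infinitely many $k$. For such $k$, let $n\ge n_k$ be the last index with $D_n/h_k\ge1$. It exists because $D_n\to0$. By (\ref{inversion}), $D_{n+1}-D_n=O_{a.s.}(b_n)$, and thus $D_n=h_k+O(b_n)$. Since $\Delta$ is Lipschitz near $0$, (\ref{point}) gives
$$
\frac{|R_n(y_0)|}{b_n}\ge\frac{|\Delta(h_k)|}{b_{n_k}}-O(1)\ge\frac{c(\log n_k)^{1/6}}{(\log\log n_k)^{1/4}}-O(1)\longrightarrow\infty .
$$
Hence $\limsup|R_n(y_0)|/b_n=\infty$ with positive probability.

Finally, by (\ref{inversion}) and (\ref{point}), $R_n(y_0)$ is within $O_{a.s.}(b_n)$ of a fixed Lipschitz function of $F_n(x_0)$. Shifting the sequence changes $F_n(x_0)$ by at most $1/n$. The event above is therefore invariant up to a null set, and by ergodicity it has probability one. \qed

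\end{document}
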